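\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lK}{\underline{\K}}
\newcommand{\uK}{\overline{\K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defin}[1]{\emph{\textbf{#1}}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem_star}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Random points of non-computable measures]{Orbit complexity and entropy at random points of non-computable ergodic measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study algorithmically random points of ergodic systems on computable metric spaces, without assuming that the invariant measure is computable and without using it as an oracle. A point is called random if it avoids all effective null sets and all effectively closed null sets; for a computable measure this is Martin-L\"of randomness. For an almost everywhere computable map we prove: (i) that random points are typical and satisfy the Shannon-McMillan-Breiman theorem for computable partitions, (ii) that their lower and upper orbit complexities equal the Kolmogorov-Sina\"i entropy when the space is compact or, more generally, under an integrability condition. This removes the computability of the measure from a theorem of Galatolo, Hoyrup and Rojas, and from its refinement by Hochman and Hoyrup. The same holds for any Borel map if the tests may observe the orbit. Examples show that neither of the two randomness conditions can be omitted.
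\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Ergodic theory describes almost every orbit of a system. Algorithmic randomness offers a way of saying which orbits these are: the ones that pass all effective statistical tests. A standard instance is the relation between entropy and information. The lower and upper orbit complexities $\lK(x,T)$ and $\uK(x,T)$ measure how many bits per step a program needs in order to follow the orbit of $x$ with high precision. Brudno \cite{Bru83} and White \cite{Whi93} showed that, for a continuous map of a compact metric space and any ergodic measure $\mu$, both are almost everywhere equal to the entropy $h_\mu(T)$. Galatolo, Hoyrup and Rojas \cite{GHR10}, building on work of V'yugin \cite{Vyu98}, obtained an individual version:

\begin{theorem_star}[Galatolo, Hoyrup, Rojas]
Suppose that $X$ is a compact computable metric space, that $\mu$ is a \emph{computable} probability measure, and that $T$ is almost everywhere computable, measure-preserving and ergodic. Then $\uK(x,T)=h_\mu(T)$ at each Martin-L\"of random point $x$.
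\end{theorem_star}

For shifts, the corresponding statement about the lower complexity was later established through the upcrossing inequalities of Hochman \cite{Hoc09}, and by Hoyrup \cite{Hoy12}. Hoyrup's proof rests on the ergodic theorem for effectively open sets of \cite{BDHMS12,FGMN12}, which in turn extends a recurrence theorem of Ku\v cera \cite{Kuc85}. See \cite{Vel26} for a recent account of effective recurrence.

All these individual theorems assume that $\mu$ is computable, a hypothesis which \cite{GHR10} singles out as the delicate one. A map is usually given by a formula, but its invariant measure is only known to exist, and a computable map may have no computable invariant measure \cite{GHR11}. One can relativize the proofs, giving the tests a description of $\mu$ as an oracle. This asks more of the point, and may exclude points which are Martin-L\"of random for Lebesgue measure even when $\mu$ is equivalent to it (proposition \ref{ex_oracle}).

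Here we show that neither the computability of $\mu$ nor the oracle is needed. For an arbitrary measure $\mu$, call $x$ \emph{$\mu$-random} if it lies in no effective $\mu$-null set and belongs to every r.e.\ open set of measure one, all enumerations being carried out without oracle. The first condition is known as Hippocratic, or blind, Martin-L\"of randomness \cite{Kjo10,BGHRS11}. The second is the oracle-free form of Kurtz's condition \cite{Kur81}. For computable $\mu$ it follows from the first, so the definition then gives exactly the Martin-L\"of random points. Our main result is:

\begin{theorem_star}[\ref{main}]
Let $X$ be a compact computable metric space, $\mu$ \emph{any} Borel probability measure on $X$, and $T$ an almost everywhere computable, measure-preserving, ergodic map. Then for every $\mu$-random point $x$,
$$
\lK(x,T)=\uK(x,T)=h_\mu(T).
$$
\end{theorem_star}

In fact the complexity per step converges at each fixed rational precision. Compactness is not needed for the inequality $\lK(x,T)\geq h_\mu(T)$, and for the equality it can be replaced by an integrability condition, which in $\R^d$ holds as soon as $\int\log(1+|y|)\,d\mu<\infty$. The computability of $T$ can also be dropped, provided the tests are allowed to observe the orbit of $x$. In that form the theorem contains both the almost everywhere statement and the individual statement recalled above.

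The symbolic version holds as well:

\begin{theorem_star}[\ref{birkhoff}, \ref{partition}]
Let $\mu$ be any Borel probability measure on a computable metric space, and $T$ an almost everywhere computable, measure-preserving, ergodic map. Every $\mu$-random point $x$ is $\mu$-typical, and for every computable partition $\xi$,
$$
\lim_{n\to\infty}\frac{K(\xi_n(x))}{n}=\lim_{n\to\infty}\frac{-\log\mu(\xi_n(x))}{n}=h_\mu(T,\xi).
$$
\end{theorem_star}

As a consequence we obtain a statement about ordinary Martin-L\"of random points in which no effectivity is required of the invariant measure.

\begin{theorem_star}[\ref{reference}]
Let $T$ be an almost everywhere computable map of $[0,1]^d$ with an ergodic invariant probability measure $\mu=\rho\,dx$ such that $\int\log\rho\,dx>-\infty$. Then every point $x$ which is Martin-L\"of random for Lebesgue measure is $\mu$-typical and satisfies $\lK(x,T)=\uK(x,T)=h_\mu(T)$.
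\end{theorem_star}

Let us explain where the difficulty lies. V'yugin's upcrossing argument for the averages of a computable function does not consult the measure (see \cite{She23}). For entropy, however, the upcrossings of $-\frac1n\log\mu(\xi_n(x))$ cannot in general be enumerated without $\mu$, and those of $\frac1nK(\xi_n(x))$ are no substitute, because $K$ is only upper semi-computable. The recurrence theorem of \cite{BDHMS12} also uses $\mu$, to compute a time at which an ergodic average is close to its mean. We replace this single time by one that depends on the point and is found by watching its orbit. The resulting sets mix all time scales, and a covering inequality, valid for every invariant measure, shows that they are nevertheless small. This gives Ku\v cera's theorem for arbitrary ergodic measures (theorem \ref{recurrence}), on which everything else depends.

Section \ref{section_examples} shows that the main theorem becomes false if either randomness condition is omitted, or if compactness is dropped with nothing in its place. It also shows that mere equivalence of $\mu$ with a computable reference measure does not suffice in theorem \ref{reference}.

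%*********************************
\section{Preliminaries}

\subsection{Computable metric spaces}

We follow the terminology of \cite{GHR10,HR09}. A \defin{computable metric space} is a complete metric space $(X,d)$ with a dense sequence $(s_i)_{i\in\N}$ of \defin{ideal points} whose mutual distances are uniformly computable. An \defin{ideal ball} is an open ball $B(s_i,q)$ with $q>0$ rational. A set is \defin{r.e.\ open} if it is the union of a recursively enumerable list of ideal balls. The word \emph{uniformly} always means that a program for such a list can be computed from the parameters. The r.e.\ open sets are uniformly closed under finite intersections and r.e.\ unions, and the sets $\{y:d(y,s_i)>q\}$ are uniformly r.e.\ open. A function $f:X\to[0,\infty]$ is \defin{lower semi-computable} if $\{f>q\}$ is r.e.\ open uniformly in the rational $q$.

Throughout, $\mu$ is a Borel probability measure on a computable metric space $X$, and $T:X\to X$ is a Borel map preserving $\mu$. We say that $T$ is \defin{almost everywhere computable} if there is a set $D$ of measure one, which is the intersection of a sequence of uniformly r.e.\ open sets, with the following property: from any r.e.\ open $U$ one can compute an r.e.\ open $U'$ such that $U'\cap D=T^{-1}U\cap D$. When $\mu$ is computable, these maps are the endomorphisms of \cite{GHR10}.

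For a finite alphabet $\Sigma$, the space $\Sigma^\N$ carries its usual structure, $[w]$ is the cylinder of the word $w$, and $\sigma$ is the shift.

\subsection{Randomness without an oracle}

\begin{definition}\label{def_random}
A point $x$ is \defin{$\boldsymbol\mu$-random} if
\begin{enumerate}
\item[(R1)] $x\notin\bigcap_rU_r$ whenever the sets $U_r$ are uniformly r.e.\ open and $\mu(U_r)\leq2^{-r}$ for all $r$;
\item[(R2)] $x\in U$ whenever $U$ is r.e.\ open and $\mu(U)=1$.
\end{enumerate}
A sequence $(U_r)$ as in (R1) is called a \defin{$\boldsymbol\mu$-test}.
\end{definition}

The bounds on the measures only have to be true; no algorithm has to verify them. There are countably many conditions, so almost every point is random. For computable $\mu$, (R1) is Martin-L\"of randomness and implies (R2) \cite[lemma 6.2.1]{HR09}. By relativizing that lemma, one sees that a point which is Martin-L\"of random relative to a description of $\mu$ is $\mu$-random in our sense.

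\subsection{Random orbits}

It is convenient, and more general, to let the tests look at the orbit itself.

\begin{definition}
A \defin{box} is a set $T^{-j_1}B_1\cap\dots\cap T^{-j_l}B_l$, given by a finite list of times $j_i\geq0$ and ideal balls $B_i$; the empty list gives $X$. A set is \defin{$\boldsymbol T$-r.e.}\ if it is the union of an r.e.\ list of boxes. A function $f:X\to[0,\infty]$ is $T$-r.e.\ if $\{f>q\}$ is $T$-r.e.\ uniformly in the rational $q$. The point $x$ has a \defin{random orbit} if (R1) and (R2) hold with $T$-r.e.\ sets in place of r.e.\ open sets.
\end{definition}

The $T$-r.e.\ sets include the r.e.\ open sets and are uniformly closed under finite intersections, r.e.\ unions and $T^{-1}$. Hence the $T$-r.e.\ functions are uniformly closed under finite sums and composition with $T$. Almost every point has a random orbit. For computable maps the notion does not depend on $T$:

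\begin{lemma}\label{point_orbit}
If $T$ is almost everywhere computable, then every $\mu$-random point has a random orbit.
\end{lemma}

\begin{proof}
Write $D=\bigcap_lG_l$ with $G_l$ uniformly r.e.\ open, and put $U^{(0)}=U$, $U^{(j+1)}=(U^{(j)})'$. If $y,\dots,T^{j-1}y\in D$, then $y\in U^{(j)}$ if and only if $T^jy\in U$. By induction on $j$,
$$
D_\infty:=\bigcap_jT^{-j}D=\bigcap_{j,l}G_l^{(j)}.
$$
This set has measure one, so by (R2) it contains every $\mu$-random point. Replacing each $T^{-j}B$ by $B^{(j)}$ turns a $T$-r.e.\ set, uniformly, into an r.e.\ open set with the same trace on $D_\infty$. The two sets have the same measure and contain the same $\mu$-random points.
\end{proof}

\subsection{Kolmogorov complexity}

Logarithms are in base $2$. We write $K$ for the prefix complexity of words, integers and finite sequences of integers; see \cite{DH10}. It is upper semi-computable and satisfies $\sum_w2^{-K(w)}\leq1$, so at most $2^t$ objects of a given type have complexity below $t$. A computable operation raises complexity by at most a constant, and $K(uv)\leq K(u)+K(v)+O(1)$ for concatenation.

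\subsection{Classical ergodic theory}\label{classical}

Put $S_nf=\sum_{j<n}f\circ T^j$. For a finite partition $\xi$, let $\xi_n(y)$ be the atom of $\xi\vee\dots\vee T^{-(n-1)}\xi$ containing $y$, also regarded as a word of length $n$. We write $h_\mu(T,\xi)$ for the entropy relative to $\xi$, and $h_\mu(T)$ for its supremum over finite Borel partitions.

Besides Birkhoff's theorem we use the following facts about an ergodic system. None of them has a computability hypothesis. For the first two, see \cite{Wal82}.
\begin{itemize}
\item (Kingman) If $\varphi_n\geq0$ are integrable and $\varphi_{n+l}\leq\varphi_n+\varphi_l\circ T^n$, then $\varphi_n/n$ tends almost everywhere to $\lim_n\frac1n\int\varphi_n\,d\mu=\inf_n\frac1n\int\varphi_n\,d\mu$.
\item (Shannon-McMillan-Breiman) For a finite Borel partition $\xi$ and almost every $y$, $-\frac1n\log\mu(\xi_n(y))\to h_\mu(T,\xi)$.
\item (Brudno \cite{Bru83}) For a finite Borel partition $\xi$ and almost every $y$, $\limsup_n\frac1nK(\xi_n(y))=h_\mu(T,\xi)$.
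\end{itemize}

The maximal ergodic theorem states that an integrable $f$ has non-negative integral over $\{\sup_{L\geq1}S_Lf>0\}$. Applied to $\one_A-t$ and to $t-\one_A$, for $A$ Borel and $t>0$, it gives
\begin{align}
\mu\Big\{y:\sup_{L\geq1}\tfrac1LS_L\one_A(y)>t\Big\}&\leq\mu(A)/t,\label{max}\\
\mu\Big\{y\in A:\inf_{L\geq1}\tfrac1LS_L\one_A(y)<t\Big\}&\leq t.\label{min}
\end{align}

%*********************************
\section{Recurrence and statistics of random orbits}

\subsection{A covering inequality}

Suppose that each point of a set sees that set with frequency at most $a$, during a stretch of time spent entirely in $U$. One expects the set to have measure at most about $a\mu(U)$. We need a version in which a point working at time scale $2^k$ only counts the points working at the same or a smaller scale. The proof is a Vitali selection along an orbit.

\begin{lemma}\label{covering}
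Let $U$ and $V[0]\subseteq V[1]\subseteq\cdots$ be Borel sets, let $a>0$, and put
$$
W_k=V[k]\cap\big\{S_{2^k}\one_{V[k]}\leq a2^k\big\}\cap\bigcap_{j<2^k}T^{-j}U.
$$
Then $\mu\big(\bigcup_kW_k\big)\leq3a\,\mu(U)$.
\end{lemma}

\begin{proof}
It is enough to bound the measure of $W=W_0\cup\dots\cup W_r$ for each $r$. Fix $y\in X$ and $n\geq1$, and let $E=\{j<n:T^jy\in W\}$. For $j\in E$ choose $k(j)\leq r$ with $T^jy\in W_{k(j)}$, and let $I_j$ be the interval of integers $[j,j+2^{k(j)})$. If $k(i)\leq k(j)$ then $T^iy\in V[k(j)]$. Therefore
\begin{equation}\label{sparse}
\#\{i\in E\cap I_j:k(i)\leq k(j)\}\leq a|I_j|.
\end{equation}
We claim that for each $j\in E$,
\begin{equation}\label{neighbours}
\#\{i\in E:k(i)\leq k(j),\ I_i\cap I_j\neq\emptyset\}\leq3a|I_j|.
\end{equation}
The indices $i\geq j$ in this set belong to $I_j$, so there are at most $a|I_j|$ of them. The indices $i<j$ satisfy $j\in I_i$. Among these, consider the ones with a given value $k(i)=k$, and let $i_0$ be the smallest, if there is any. They all lie in $[i_0,j)\subseteq I_{i_0}$, so by (\ref{sparse}) for $i_0$ there are at most $a2^k$ of them. The sum over $k\leq k(j)$ is less than $2a|I_j|$, which proves (\ref{neighbours}).

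Now select $j\in E$ with $k(j)$ maximal, discard all $i$ such that $I_i$ meets $I_j$, and repeat with the remaining indices until none is left. The selected intervals are disjoint, and by (\ref{neighbours}) their total length is at least $|E|/(3a)$. They consist of times $t<n+2^r$ with $T^ty\in U$. Hence
$$
S_n\one_W(y)=|E|\leq3a\,S_{n+2^r}\one_U(y).
$$
Integrate, divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Recurrence}

Here is Ku\v cera's theorem for an arbitrary ergodic measure. As in \cite{Kuc85,BDHMS12}, a test is built by repeatedly shrinking a cover of the points that never leave $U$. What is new is the shrinking step, which makes no use of $\mu$.

\begin{theorem}\label{recurrence}
Let $T$ be ergodic and let $U$ be a $T$-r.e.\ set with $\mu(U)<1$. If $x$ has a random orbit, then $T^jx\notin U$ for some $j\geq0$.
\end{theorem}

\begin{proof}
Suppose that the orbit of $x$ stays in $U$. By ergodicity $\mu(\bigcap_{j<n}T^{-j}U)\to0$. Replacing $U$ by one of these intersections, we may assume that $\mu(U)\leq1/12$.

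Let $V$ be a $T$-r.e.\ set, given by an enumeration of boxes. Take the finitely many boxes enumerated in $k$ steps and multiply all their radii by $1-2^{-k-1}$. Let $V[k]$ be the union of the resulting boxes, and let $\widehat V[k]$ be the same union with closed balls in place of open ones. Then $V[k]$ increases to $V$,
$$
V[k]\subseteq\widehat V[k]\subseteq V,
$$
and both $V[k]$ and $X\setminus\widehat V[k]$ are uniformly $T$-r.e. For rational $a>0$ put
$$
O_k=\big\{S_{2^k}\one_{\widehat V[k]}\leq a2^k\big\},\qquad
\Gamma(V,a)=\bigcup_k\Big(V[k]\cap O_k\cap\bigcap_{j<2^k}T^{-j}U\Big).
$$
A point is in $O_k$ when at least $(1-a)2^k$ of its first $2^k$ iterates are in $X\setminus\widehat V[k]$. So $O_k$ and $\Gamma(V,a)$ are $T$-r.e., uniformly in all the data. By lemma \ref{covering},
\begin{equation}\label{shrink}
\mu(\Gamma(V,a))\leq a/4.
\end{equation}

We claim that
\begin{equation}\label{capture}
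x\in V\ \text{ and }\ \mu(V)<a\quad\Longrightarrow\quad x\in\Gamma(V,a).
\end{equation}
Choose $N$ with $x\in V[N]$. Since $\widehat V[k]\subseteq V$, Birkhoff's theorem for $\one_V$ shows that almost every point is in $O_k$ for all large $k$. Thus $\bigcup_{k\geq N}O_k$ is a $T$-r.e.\ set of measure one. By (R2), $x\in O_k$ for some $k\geq N$. As $x\in V[k]$ and its orbit stays in $U$, the claim follows.

Define $V_0=X$ and $V_{r+1}=\Gamma(V_r,2^{1-r})$. These sets are uniformly $T$-r.e., and $\mu(V_r)\leq2^{-r}$ by (\ref{shrink}). By (\ref{capture}) and induction, $x$ belongs to all of them. This contradicts (R1).
\end{proof}

We shall use the theorem in the following form.

\begin{corollary}\label{transfer}
Let $T$ be ergodic and let $A_n$ be uniformly $T$-r.e.\ sets such that almost every point lies in only finitely many of them. If $x$ has a random orbit, then some iterate $T^kx$ lies in only finitely many of them.
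\end{corollary}

\begin{proof}
For $N$ large, $\bigcup_{n\geq N}A_n$ has measure less than one.
\end{proof}

\subsection{Time averages}

A point $x$ is \defin{$\boldsymbol\mu$-typical} if $\frac1nS_nf(x)\to\int f\,d\mu$ for all bounded continuous $f$. The passage from recurrence to frequencies below is the one found in \cite{BDHMS12,FGMN12}.

\begin{theorem}\label{birkhoff}
Let $T$ be ergodic and let $x$ have a random orbit. Then $x$ is $\mu$-typical, and for every $T$-r.e.\ function $f:X\to[0,\infty]$,
$$
\lim_{n\to\infty}\frac1nS_nf(x)=\int f\,d\mu.
$$
\end{theorem}

\begin{proof}
For the upper bound, let $q>\int f\,d\mu$ be rational. For each $j$ the sets $\{f\circ T^j>q2^r\}$ have measure at most $2^{-r}$, so $f(T^jx)<\infty$ by (R1). By Birkhoff's theorem, corollary \ref{transfer} applies to $A_n=\{S_nf>qn\}$. It gives $\limsup_n\frac1nS_nf(T^kx)\leq q$ for some $k$. The first $k$ terms being finite, the same bound holds at $x$.

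For the lower bound, let $V$ be $T$-r.e.\ and let $\widehat V[k]$ be as in the proof of theorem \ref{recurrence}. The upper bound for the indicator of $X\setminus\widehat V[k]$ gives $\liminf_n\frac1nS_n\one_V(x)\geq\mu(\widehat V[k])$. Letting $k\to\infty$,
\begin{equation}\label{lower_frequency}
\liminf_n\frac1nS_n\one_V(x)\geq\mu(V).
\end{equation}
The functions $\frac1l\sum_{i=1}^{l^2}\one_{\{f>i/l\}}$ are at most $f$ and tend to $f$ pointwise. So (\ref{lower_frequency}) and Fatou's lemma give $\liminf_n\frac1nS_nf(x)\geq\int f\,d\mu$.

Finally, any open set is an increasing union of finite unions of ideal balls, so (\ref{lower_frequency}) holds for all open $V$. By the Portmanteau theorem, $x$ is $\mu$-typical.
\end{proof}

\subsection{Subadditive sequences}

The next statement will be applied to both notions of complexity.

\begin{proposition}\label{subadditive}
Let $T$ be ergodic, and let $\varphi_n:X\to\N$, $n\geq1$, satisfy:
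\begin{enumerate}
\item[(a)] the sets $\{\varphi_n\leq p\}$ are $T$-r.e.\ uniformly in $n,p$;
\item[(b)] there is $c\in\N$ such that $\varphi_{n+l}\leq\varphi_n+\varphi_l\circ T^n+c$ and $\varphi_n\circ T\leq\varphi_{n+1}+c$ for all $n,l$;
\item[(c)] $\varphi_1\leq g$ for some integrable $T$-r.e.\ function $g$.
\end{enumerate}
Then $\kappa=\lim_n\frac1n\int\varphi_n\,d\mu$ exists and is finite, and $\varphi_n(x)/n\to\kappa$ for every $x$ with a random orbit.
\end{proposition}

\begin{proof}
After adding $c$ to $g$ and to each $\varphi_n$, the sequence is subadditive and $\varphi_n\leq S_ng$. By Kingman's theorem $\kappa$ exists and $\varphi_n/n\to\kappa$ almost everywhere.

Let $s<\kappa$ be rational. Corollary \ref{transfer}, applied to $A_n=\{\varphi_n<sn\}$, provides $k$ such that $\varphi_n(T^kx)\geq sn$ for large $n$. By (b), $\varphi_{n+k}(x)\geq sn-kc$ for these $n$. Hence $\liminf_n\varphi_n(x)/n\geq\kappa$.

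Now fix $L$. The function $S_Lg-\varphi_L$ is non-negative, and it is $T$-r.e.\ because
$$
\{S_Lg-\varphi_L>q\}=\bigcup_{p\in\N}\{S_Lg>q+p\}\cap\{\varphi_L\leq p\}.
$$
Theorem \ref{birkhoff} applies to it and to $S_Lg$. Both are integrable, so by subtraction $\frac1nS_n\varphi_L(x)\to\int\varphi_L\,d\mu$. For $n\geq L$ and $0\leq r<L$, cut $[0,n)$ into $[0,r)$, consecutive blocks of length $L$, and a remainder shorter than $L$. Applying subadditivity to this decomposition and averaging over $r$ gives
$$
\varphi_n(x)\leq S_Lg(x)+\frac1LS_n\varphi_L(x)+\big(S_ng(x)-S_{n-L}g(x)\big).
$$
The last term is $o(n)$, since $\frac1nS_ng(x)$ has a finite limit. So $\limsup_n\varphi_n(x)/n\leq\frac1L\int\varphi_L\,d\mu$, and we let $L\to\infty$.
\end{proof}

%*********************************
\section{Symbolic entropies}

In the first two subsections, $\nu$ is an arbitrary ergodic shift-invariant probability measure on $\Sigma^\N$. By lemma \ref{point_orbit}, every $\nu$-random sequence has a random orbit. By theorem \ref{birkhoff}, each word $w$ occurs in such a sequence with limiting frequency $\nu[w]$. Our tests cannot read $\nu[w]$, so they use observed frequencies in its place.

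\subsection{Shannon information vs Kolmogorov information}

For computable measures the next inequality is one half of the Levin-Schnorr theorem. Takahashi \cite{Tak14} obtained an oracle-free version of that theorem when $\log\nu[w]$ can be approximated within an additive constant. Ergodicity allows us to prove this half with no approximation of $\nu$.

\begin{proposition}\label{levin}
For every $\nu$-random sequence $\omega$ there is a constant $c$ such that
$$
-\log\nu[\omega_{0..n-1}]\leq K(\omega_{0..n-1})+c\qquad\text{for all }n.
$$
\end{proposition}

\begin{proof}
For $c\in\N$ let
$$
U_c=\bigcup_{w\in\Sigma^*}\Big\{\eta\in[w]:\inf_{L\geq1}\tfrac1LS_L\one_{[w]}(\eta)<2^{-K(w)-c}\Big\}.
$$
These sets are uniformly r.e.\ open, as $K$ is upper semi-computable. By (\ref{min}), $\nu(U_c)\leq\sum_w2^{-K(w)-c}\leq2^{-c}$. So $\omega\notin U_c$ for some $c$. For each prefix $w$ of $\omega$ we then have $\frac1LS_L\one_{[w]}(\omega)\geq2^{-K(w)-c}$ for all $L$, and the left-hand side tends to $\nu[w]$.
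\end{proof}

\subsection{Local entropy vs global entropy}

\begin{theorem}\label{smb}
For every $\nu$-random sequence $\omega$,
$$
\lim_{n\to\infty}\frac{K(\omega_{0..n-1})}{n}=\lim_{n\to\infty}\frac{-\log\nu[\omega_{0..n-1}]}{n}=h_\nu(\sigma).
$$
\end{theorem}

The proof needs a fact about almost every sequence, in the spirit of the return time theorem of Ornstein and Weiss \cite{OW93}: a long prefix is not frequent in any initial stretch of what follows it. For rational $s>0$, put
$$
\mathcal L_n(\eta)=\Big\{w\in\Sigma^n:\sup_{L\geq1}\tfrac1LS_L\one_{[w]}(\eta)>2^{-sn}\Big\},\qquad
A_n=\{\eta:\eta_{0..n-1}\in\mathcal L_n(\sigma^n\eta)\}.
$$
The sets $A_n$ are uniformly r.e.\ open.

\begin{lemma}\label{lists}
If $s<h_\nu(\sigma)$, almost every sequence lies in only finitely many $A_n$.
\end{lemma}

\begin{proof}
By (\ref{max}), $\int|\mathcal L_n|\,d\nu\leq\sum_{w\in\Sigma^n}2^{sn}\nu[w]=2^{sn}$. Let $\mathcal F_n$ be the $\sigma$-algebra generated by the coordinates of index at least $n$, and put $p_n(w,\eta)=\nu([w]\mid\mathcal F_n)(\eta)$ for $w\in\Sigma^n$. The function $f(\eta)=-\log p_1(\eta_0,\eta)$ has integral $h_\nu(\sigma)$, by the expression of entropy as a conditional entropy \cite[chapter 4]{Wal82}. The chain rule and invariance give
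$$
-\log p_n(\eta_{0..n-1},\eta)=S_nf(\eta)\qquad\text{almost everywhere.}
$$
Fix $t$ with $s<t<h_\nu(\sigma)$ and let $G_n=\{\eta:p_n(\eta_{0..n-1},\eta)\leq2^{-tn}\}$. By Birkhoff's theorem, almost every $\eta$ is in $G_n$ for all large $n$. Since $\mathcal L_n(\sigma^n\eta)$ is $\mathcal F_n$-measurable, conditioning on $\mathcal F_n$ yields
$$
\nu(A_n\cap G_n)=\int\sum_{\substack{w\in\mathcal L_n(\sigma^n\eta)\\ p_n(w,\eta)\leq2^{-tn}}}p_n(w,\eta)\,d\nu(\eta)\leq2^{(s-t)n}.
$$
The Borel-Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{smb}]
The functions $\varphi_n(\eta)=K(\eta_{0..n-1})$ satisfy the hypotheses of proposition \ref{subadditive}, with $g$ constant. So $\varphi_n/n$ has one and the same limit at all random sequences. By Brudno's theorem this limit is $h_\nu(\sigma)$. Proposition \ref{levin} then gives
$$
\limsup_n-\frac1n\log\nu[\omega_{0..n-1}]\leq h_\nu(\sigma).
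$$

If $h_\nu(\sigma)=0$ we are done. Otherwise let $0<s<h_\nu(\sigma)$ be rational. By lemma \ref{lists} and corollary \ref{transfer}, there is $k$ such that $\sigma^k\omega\notin A_n$ for all large $n$. For such $n$ and $w=\omega_{k..k+n-1}$,
$$
\nu[\omega_{0..k+n-1}]\leq\nu[w]=\lim_{L\to\infty}\frac1LS_L\one_{[w]}(\sigma^{k+n}\omega)\leq2^{-sn}.
$$
Thus $\liminf_n-\frac1n\log\nu[\omega_{0..n-1}]\geq s$.
\end{proof}

\subsection{Computable partitions}

We return to $(X,T,\mu)$ and use the effective symbolic models of \cite{GHR10}. A \defin{computable partition} is a finite family $\xi=(C_a)_{a\in\Sigma}$ of disjoint r.e.\ open sets whose union has measure one.

\begin{theorem}\label{partition}
Let $T$ be ergodic, $\xi$ a computable partition, and $x$ a point with a random orbit. Then $\xi_n(x)$ is defined for all $n$, and
$$
\lim_{n\to\infty}\frac{K(\xi_n(x))}{n}=\lim_{n\to\infty}\frac{-\log\mu(\xi_n(x))}{n}=h_\mu(T,\xi).
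$$
\end{theorem}

\begin{proof}
Let $\phi(y)\in\Sigma^\N$ be the sequence of atoms visited by $y$. It is defined on $Y=\bigcap_jT^{-j}\bigcup_aC_a$, which has measure one and contains $x$ by (R2). The image $\nu$ of $\mu$ under $\phi$ is ergodic, with entropy $h_\mu(T,\xi)$. If $U=\bigcup_{w\in W}[w]$ with $W$ r.e., then $\bigcup_{w\in W}\bigcap_{j<|w|}T^{-j}C_{w_j}$ is $T$-r.e., uniformly in $W$, and its trace on $Y$ is $\phi^{-1}U$. So $\phi(x)$ is $\nu$-random, and theorem \ref{smb} applies.
\end{proof}

\begin{remark}
The symbolic orbit complexity $\K_\mu(x,T)$ of \cite{GHR10} is the supremum of these rates over all computable partitions. Such partitions are closed under joins, so $\K_\mu(x,T)=h_\mu(T)$ whenever they generate the Borel $\sigma$-algebra modulo null sets. This is so on $\Sigma^\N$. By \cite{GHR10} it is also so for any computable measure, hence for any measure absolutely continuous with respect to a computable one. We do not assume it in the next section.
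\end{remark}

%*********************************
\section{Orbit complexity of random points}

\subsection{Orbit complexity}

Following \cite{Gal00,GHR10}, put
$$
\K_n(x,T,\epsilon)=\min\{K(i_0,\dots,i_{n-1}):d(s_{i_j},T^jx)<\epsilon\text{ for all }j<n\}.
$$
The \defin{lower} and \defin{upper orbit complexities} are
$$
\lK(x,T)=\sup_{\epsilon>0}\liminf_{n\to\infty}\frac{\K_n(x,T,\epsilon)}{n},\qquad
\uK(x,T)=\sup_{\epsilon>0}\limsup_{n\to\infty}\frac{\K_n(x,T,\epsilon)}{n}.
$$
By monotonicity, $\epsilon$ may be restricted to the rationals. In a non-compact space a single observation can be very expensive to describe. The following condition limits this cost.

\begin{definition}
The measure $\mu$ is \defin{tame} if for each rational $\epsilon>0$ the function $y\mapsto\min\{K(i):d(s_i,y)<\epsilon\}$ is bounded above by a $\mu$-integrable lower semi-computable function.
\end{definition}

On a compact space this function is bounded, so every measure is tame. On $\R^d$, rounding to a rational grid bounds it by $2d\log(1+|y|)+c_\epsilon$ for some integer $c_\epsilon$. So every measure with $\int\log(1+|y|)\,d\mu<\infty$ is tame.

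\subsection{Orbit complexity vs entropy}

\begin{theorem}\label{main}
Let $\mu$ be a Borel probability measure on a computable metric space $X$, and $T$ an ergodic measure-preserving Borel map. Suppose that $x$ has a random orbit; this is the case if $T$ is almost everywhere computable and $x$ is $\mu$-random. Then $\lK(x,T)\geq h_\mu(T)$.

If moreover $\mu$ is tame, in particular if $X$ is compact, then for each rational $\epsilon>0$ the sequence $\frac1n\K_n(x,T,\epsilon)$ has a finite limit which does not depend on $x$, and
$$
\lK(x,T)=\uK(x,T)=h_\mu(T).
$$
\end{theorem}

The entropy is allowed to be infinite. Note that for rational $\epsilon$ the set $\{\K_n(\cdot,T,\epsilon)\leq p\}$ is the union of the boxes $\bigcap_{j<n}T^{-j}B(s_{i_j},\epsilon)$ over the tuples of complexity at most $p$. It is therefore $T$-r.e., uniformly in $n$ and $p$.

\begin{proof}[Proof of $\lK(x,T)\geq h_\mu(T)$]
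We first establish an almost everywhere bound, by a counting argument of the kind used in \cite{Kat80}. We may assume $h_\mu(T)>0$. Let $0<s<h_\mu(T)$ be rational, and choose a Borel partition $\xi=\{C_1,\dots,C_p\}$ with $h_\mu(T,\xi)>s$. Let $H$ be the binary entropy function, and choose $\delta\in(0,1/2)$ and $t$ such that
$$
s+H(\delta)+\delta\log p<t<h_\mu(T,\xi).
$$
Take compact sets $Z_a\subseteq C_a$ whose union $Z$ has measure greater than $1-\delta$, and a rational $\epsilon>0$ such that their mutual distances exceed $2\epsilon$. For each $i$ there is at most one $a$ with $d(s_i,Z_a)<\epsilon$. Let $\pi(i)$ be this $a$, or $1$ if there is none.

Let $\mathcal W_n$ be the set of words of length $n$ which differ in at most $\delta n$ places from some word $\pi(i_0)\cdots\pi(i_{n-1})$ with $K(i_0,\dots,i_{n-1})<sn$. Then
$$
|\mathcal W_n|\leq2^{(s+H(\delta)+\delta\log p)n}.
$$
So the sets $\{y:\xi_n(y)\in\mathcal W_n,\ \mu(\xi_n(y))\leq2^{-tn}\}$ have summable measures. By the Borel-Cantelli lemma and the Shannon-McMillan-Breiman theorem, almost every $y$ satisfies $\xi_n(y)\notin\mathcal W_n$ for all large $n$.

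Put $A_n=\{\K_n(\cdot,T,\epsilon)<sn\}$, and let $y\in A_n$ be witnessed by $(i_0,\dots,i_{n-1})$. Whenever $T^jy\in Z$, the atom containing $T^jy$ is $C_{\pi(i_j)}$. So if $S_n\one_{X\setminus Z}(y)\leq\delta n$, then $\xi_n(y)\in\mathcal W_n$. By Birkhoff's theorem, almost every $y$ therefore lies in only finitely many $A_n$.

The objects $\xi$, $Z$ and $\pi$ need not be effective, but the sets $A_n$ are uniformly $T$-r.e. By corollary \ref{transfer} there is $k$ such that $\K_n(T^kx,T,\epsilon)\geq sn$ for large $n$. Deleting the first $k$ entries of a tuple is a computable operation, so $\K_{n+k}(x,T,\epsilon)\geq sn-O(1)$. Hence $\lK(x,T)\geq s$.
\end{proof}

\begin{proof}[Proof of convergence and of $\uK(x,T)\leq h_\mu(T)$, for tame $\mu$]
Fix a rational $\epsilon>0$, and let $g\geq\K_1(\cdot,T,\epsilon)$ be integrable and lower semi-computable. The functions $\varphi_n=\K_n(\cdot,T,\epsilon)$ satisfy (a) and (c) of proposition \ref{subadditive}. Property (b) follows by concatenating two tuples and by deleting a first entry. So $\varphi_n/n$ tends to a finite constant $\kappa(\epsilon)$ at every point with a random orbit, and in particular almost everywhere. It remains to show that $\kappa(\epsilon)\leq h_\mu(T)$.

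Let $N(y)$ be the least index which attains the minimum in $\K_1(y,T,\epsilon)$. This is a Borel function, and $K(N(y))\leq g(y)$. For $M\in\N$, let $\xi^M$ be the finite partition according to the value of $\min(N,M)$. The tuple $(N(T^jy))_{j<n}$ can be decoded from a shortest program for the word $\xi^M_n(y)$, followed by shortest programs for those entries which are at least $M$. Thus, for some constant $c_M$,
$$
\K_n(y,T,\epsilon)\leq K(\xi^M_n(y))+S_n\big(g\one_{\{N\geq M\}}\big)(y)+c_M.
$$
Divide by $n$ and apply the theorems of Brudno and Birkhoff at almost every $y$:
$$
\kappa(\epsilon)\leq h_\mu(T)+\int_{\{N\geq M\}}g\,d\mu.
$$
The integral tends to $0$ as $M\to\infty$.
\end{proof}

\subsection{Random points of a reference measure}

Initial conditions are often drawn from a simple measure $m$ which is not invariant. An analytic condition is enough to bring the $m$-random points within the scope of our results.

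\begin{theorem}\label{reference}
Let $T$ be $\mu$-almost everywhere computable, measure-preserving and ergodic for $\mu$. Let $m$ be a computable probability measure such that
$$
m\ll\mu\qquad\text{and}\qquad\int\log^+\frac{dm}{d\mu}\,dm<\infty.
$$
Then every point $x$ which is Martin-L\"of random for $m$ is $\mu$-random. In particular it is $\mu$-typical and, if $\mu$ is tame, $\lK(x,T)=\uK(x,T)=h_\mu(T)$.
\end{theorem}

The hypothesis on $m$ holds if $\mu\geq cm$ for some $c>0$. It also holds if $\mu=\rho\,m$ with $\int\log\rho\,dm>-\infty$, since then $dm/d\mu=1/\rho$.

\begin{proof}
Let $f=dm/d\mu$ and let $C$ be an integer bounding the integral. If $\mu(A)\leq2^{-2n}$, then
$$
m(A)\leq2^n\mu(A)+m\{f>2^n\}\leq2^{-n}+C/n.
$$
So every $\mu$-test has a computable subsequence which is an $m$-test, and $x$ satisfies (R1) for $\mu$. An r.e.\ open set of $\mu$-measure one has $m$-measure one. As $m$ is computable, such a set contains $x$, which gives (R2). Now apply lemma \ref{point_orbit} and theorems \ref{birkhoff} and \ref{main}.
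\end{proof}

%*********************************
\section{The role of the hypotheses}\label{section_examples}

Let $\lambda$ be the uniform measure on $\{0,1\}^\N$. We use Chaitin's number $\Omega\in(0,1)$, identified with its binary expansion. It is Martin-L\"of random and is the sum of a computable series of positive rationals \cite{DH10}.

On $\{0,1\}^\N$, for each $\epsilon$ there is $l$ such that $\K_n(\omega,\sigma,\epsilon)\leq K(\omega_{0..n+l-1})+O(1)$. Call $\omega$ \emph{padded} if it has infinitely many prefixes of the form $u0^{|u|^2}$. These prefixes have complexity $O(|u|)$, so a padded sequence has $\lK(\omega,\sigma)=0$. It is clearly not $\lambda$-typical.

\subsection{Comparison with randomness relative to the measure}

Our theorems cover strictly more points than the relativized forms of the earlier ones. The example is a piecewise affine map of the type studied by Gaspard and Wang \cite{GW88}.

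\begin{proposition}\label{ex_oracle}
There is an almost everywhere computable map of $[0,1]$ with a non-computable ergodic invariant probability measure $\mu=\rho\,dx$, $\rho\geq1/3$, such that $\Omega$ is $\mu$-random but is not Martin-L\"of random for $\mu$ relative to any oracle that computes $\mu$.
\end{proposition}

\begin{proof}
Cutting the terms of a series for $\Omega$ into sufficiently small equal parts, write $\Omega=\sum_{n\geq1}c_n$, where $(c_n)$ is a computable non-increasing sequence of positive rationals and $c_1\leq1/4$. Put $a_0=1$, $a_n=2^{-n}+c_n$ for $n\geq1$, and $J_n=(a_{n+1},a_n)$. Let $T$ map $J_0$ affinely onto $(0,1)$, and $J_n$ affinely onto $J_{n-1}$ for $n\geq1$. Let it fix the remaining points. It is computable on the r.e.\ open set $\bigcup_nJ_n$.

Let $\mu$ be uniform on each $J_n$, with $\mu(J_n)=a_n/(2+\Omega)$. This is a probability measure with density at least $1/3$. It is invariant, because $a_n=a_{n+1}+a_0|J_n|$. It is ergodic, because almost every orbit enters $J_0$ and the first return map to $J_0$, whose branches are affine and onto, is a Bernoulli shift. By theorem \ref{reference}, $\Omega$ is $\mu$-random.

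An oracle that computes $\mu$ lower semi-computes $\mu(J_0)$ and $\mu((0,a_1))$, whose sum is one. So it computes $\mu(J_0)=1/(2+\Omega)$, and hence $\Omega$. In particular $\mu$ is not computable. Relative to such an oracle, $[0,1]\setminus\{\Omega\}$ is an r.e.\ open set of measure one, so it contains all the points which are Martin-L\"of random for $\mu$ relative to that oracle.
\end{proof}

\subsection{The two randomness conditions}

\begin{proposition}
Theorem \ref{main} fails, already for the shift on $\{0,1\}^\N$, if either \textup{(R1)} or \textup{(R2)} is omitted from definition \ref{def_random}.
\end{proposition}

\begin{proof}
The padded sequences form a dense $G_\delta$-set, and so do the sequences satisfying (R2) for $\lambda$. By Baire's theorem some sequence satisfies (R2) and has lower complexity $0$, whereas $h_\lambda(\sigma)=1$.

For the other condition, let $(l_r)_{r\geq1}$ be a strictly increasing sequence of positive integers which eventually dominates each computable function. Concatenate independent blocks, using $0^{2l_r-1}1$ with probability proportional to $1/(r^2l_r)$. The mean block length is finite, so there is an associated stationary renewal measure $\nu$. It is ergodic, and by Abramov's formula its entropy is the entropy of the block distribution divided by the mean length, which is positive. The origin falls in a block of length $2l_r$ with probability $6/(\pi^2r^2)$, at a uniform position. Hence
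$$
\nu[0^{l_r}]\geq3/(\pi^2r^2).
$$
If $0^\infty$ belonged to every set $U_r$ of a $\nu$-test, we could compute $n(r)$ with $[0^{n(r)}]\subseteq U_r$. For large $r$ we would have $n(r)\leq l_r$, and so $2^{-r}\geq3/(\pi^2r^2)$, which is false. Thus $0^\infty$ satisfies (R1) for $\nu$, although $\uK(0^\infty,\sigma)=0<h_\nu(\sigma)$.
\end{proof}

\subsection{The integrability conditions}

Equivalent computable measures need not have the same Martin-L\"of random points, as Bienvenu and Merkle showed \cite{BM09}. A construction of the same kind shows that the integral condition of theorem \ref{reference} cannot simply be deleted.

\begin{proposition}
There are a computable probability measure $m$ equivalent to $\lambda$ and an $m$-random sequence $\omega$ which is not $\lambda$-typical and has $\lK(\omega,\sigma)=0$.
\end{proposition}

\begin{proof}
Let $(\Omega_s)$ be uniformly computable binary sequences converging to $\Omega$. Define a total computable map $F$ of $\{0,1\}^\N$ as follows. On input $z$, start with $k=0$, and at step $n=1,2,\dots$ copy the $n$-th bit of $z$ to the output. If there is $s$ with $k\leq s\leq n$ such that $z$ and $\Omega_s$ share their first $k$ bits, also replace the current output $u$ by $u0^{|u|^2}$ and increase $k$ by one.

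On input $\Omega$ the counter $k$ tends to infinity, so $\omega=F(\Omega)$ is padded. On any other input $z$ it stabilizes, since $z$ differs at a fixed position from $\Omega_s$ for all large $s$. Then $F(z)=u\,\sigma^nz$ for some word $u$ and some $n$. There are countably many pairs $(u,n)$, so $F_*\lambda\ll\lambda$. Hence $m=\frac12(\lambda+F_*\lambda)$ is computable and equivalent to $\lambda$. If $(U_r)$ is an $m$-test, then $(F^{-1}U_{r+1})$ is a $\lambda$-test. So $\omega$ is $m$-random.
\end{proof}

Finally, some condition such as tameness is needed in the non-compact case, even for computable measures.

\begin{proposition}
There is an ergodic system on a computable metric space, with $\mu$ computable and $T$ almost everywhere computable, such that $h_\mu(T)=1$ and $\lK(x,T)=\infty$ almost everywhere.
\end{proposition}

\begin{proof}
Let $X=\{0,1\}^*\times\{0,1\}^\N$ with the maximum metric, distinct words being at distance one. If $\omega$ begins with exactly $r$ zeros, let $\Phi(\omega)=(v,\omega)$, where $v$ is the prefix of $\omega$ of length $4^{r+1}$. This map is computable outside $0^\infty$, where we define it arbitrarily, so $\mu=\Phi_*\lambda$ is computable. Put $T(v,\omega)=\Phi(\sigma\omega)$. Then $T$ is almost everywhere computable, and $\Phi$ is an isomorphism from the Bernoulli shift onto $(X,T,\mu)$.

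By the Borel-Cantelli lemma, for almost every $\omega$ and all large $n$, a run of at least $\frac23\log n$ zeros starts at some position $j<n$. The first $n$ points of the orbit of $\Phi(\omega)$, known to precision $1/2$, reveal the first $n$ bits of $\omega$ and at least $n^{4/3}$ bits from position $j$ on. They therefore determine the first $\lfloor n^{4/3}\rfloor$ bits of $\omega$. By proposition \ref{levin} for $\lambda$, we get $\K_n(\Phi(\omega),T,1/2)\geq n^{4/3}-O(1)$ for almost every $\omega$.
\end{proof}

\end{document}
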